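# The complex stability radius under unmodeled dynamics is computable for Markov jump linear systems and uncomputable for switched ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mean square stable Markov jump linear system is placed in feedback with an unknown stable linear time-invariant system of unrestricted order with complex coefficients. For every finite time-homogeneous chain and every linear perturbation structure, we obtain an exact test for robust mean square stability. The reciprocal of the stability radius can then be computed from rational data to any accuracy. For a scalar perturbation and an ergodic chain, all-pass filters of order $M$ approach a finite radius exponentially fast in $M$. With independent, identically distributed modes and $n$ states, order $2n+1$ is exact. When the transition matrix may switch arbitrarily within a finite set, no algorithm approximates the radius, even for a scalar state.

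## I. Introduction

A Markov jump linear system is a linear system whose matrices are selected at each step by a Markov chain. It is called *switched* when the transition matrix of the chain is itself drawn from a finite set by an unknown sequence. Lutz and Stilwell [1] characterize uniform mean square stability and disturbance attenuation of such a system by linear matrix inequalities (LMIs). A principal reason to compute the mean square gain $\gamma$ is robustness: the system tolerates unmodeled dynamics of $H_\infty$ norm less than $1/\gamma$. We ask how much it actually tolerates.

The question arises whenever a networked loop contains neglected actuator, sensor or structural dynamics. Such dynamics are linear and time-invariant (LTI), and they do not observe the mode. The disturbances that attain $\gamma$ do observe it, so $1/\gamma$ can underestimate the true margin by an arbitrary factor. Testing constant perturbations can overestimate the margin without bound. A search over perturbations of increasing order can find a destabilizing one, but cannot certify that none exists.

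For an LTI plant, the margin is given by the structured singular value [2]. For time-homogeneous jump systems, Seiler and Sengupta [3] compute the gain. Todorov and Fragoso [4], [5] bound static stability radii in continuous time and examine the conservatism of the small-gain approach. Xiao et al. [6] obtain a small-gain lower bound on a Borel mode space. With independent modes, mean square stability is a condition on $H_2$ inner products; see Bamieh and Filo [7]. That case therefore contains worst-case $H_2$ analysis, where the convex bounds of [8] are exact only for special classes. We know of no earlier exact test for a general Markov chain with LTI uncertainty.

For unknown time-varying transition probabilities, Zacchia Lun et al. [9] express stability through a joint spectral radius and prove NP-hardness. Blondel and Tsitsiklis [10] use probabilistic automata to show that a threshold question for the joint spectral radius is undecidable. The joint spectral radius can nevertheless be approximated to any accuracy.

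Let $r_*$ be the stability radius for complex LTI perturbations of a mean square stable plant. We prove the following.

1. For every finite time-homogeneous chain, and for every finite set of periodic switching sequences, $1/r_*$ is computable from rational data (Theorems 15 and 17). The perturbation may be multivariable and structured. No bound on running time is claimed.
2. Suppose the perturbation is scalar, $r_*$ is finite, and the powers of the transition matrix converge to a rank-one matrix. Then all-pass filters of order $O(\log(1/\epsilon))$ determine $r_*$ within $\epsilon$. For independent, identically distributed (i.i.d.) modes, order $2n+1$ determines it exactly (Theorem 18).
3. Under arbitrary switching, $1/r_*$ cannot be approximated. No effective hierarchy of sufficient conditions, LMIs included, has bounded conservatism (Theorem 20).

The main idea is to describe a perturbation by the joint distribution of frequency and frequency response. The closure of the set of these distributions is compact and admits an explicit description. Mean square stability is governed by an operator that is continuous on this closure.

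### Notation

The unit circle is $\mathbb T$, and $d\zeta$ is normalized arc length. In transfer functions, $\zeta$ denotes the unit delay. The spectral radius is written $\operatorname{spr}$, and a matrix is *Schur* if its spectral radius is less than one. The Poisson kernel of a point $\lambda$ in the open disc is $\mathsf P_\lambda(\zeta)$. A *Blaschke product* is a stable scalar rational function of modulus one on $\mathbb T$. Complex data are *rational* if their real and imaginary parts are.

## II. Preliminaries

As in [1], the mode $\theta(k)\in\{1,\dots,N\}$ has transition matrices $\Pi(\psi(k))$, where $\psi$ belongs to a set $\Psi$ of sequences over a finite alphabet. The plant is
$$
x(k+1)=A(\theta(k))x(k)+B(\theta(k))w(k),\qquad z(k)=C(\theta(k))x(k), \tag{1}
$$
with $x\in\mathbb C^n$, $w\in\mathbb C^m$ and $z\in\mathbb C^p$.

Fix a complex subspace $\mathcal S\subset\mathbb C^{m\times p}$, such as a block diagonal structure. Let $\mathbb B$ be its closed unit ball in the operator norm. Let $\mathcal D$ consist of the rational functions $\Delta(\zeta)=\sum_{j\ge0}\Delta_j\zeta^j$ that map the closed disc into $\mathbb B$. Let $\overline{\mathcal D}$ consist of all holomorphic maps from the open disc into $\mathbb B$. This set is compact under convergence of each coefficient.

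The *loop* is (1) with $w=\Delta z$, using any stable realization of $\Delta$.

**Definition 1.** A jump system with state transition matrix $\Phi$ is *stable* if there are $c$ and $\lambda<1$ such that
$$\mathbf E\|\Phi(k,j)\|^2\le c\lambda^{k-j}$$
for all $k\ge j$, all $\psi\in\Psi$ and every starting mode at time $j$. The *stability radius* is
$$r_*=\sup\{r:\text{the loop is stable for every }\Delta\in r\mathcal D\}.$$

This notion of stability is the uniform exponential mean square stability of [1]. The plant is assumed stable throughout.

**Definition 2.** Let $K$ be a bounded random operator on a Hilbert space, with independent copies $K_1,K_2,\dots$. Put
$$
a_j(K)=\sup_{\|y\|=1}\big(\mathbf E\|K_j\cdots K_1y\|^2\big)^{1/2},\qquad \rho(K)=\lim_{j\to\infty}a_j(K)^{2/j}.
$$

The sequence $a_j$ is submultiplicative. The positive map $\mathcal T(X)=\mathbf E[K^*XK]$ satisfies $\|\mathcal T^j\|=a_j^2$, so $\rho(K)=\operatorname{spr}\mathcal T$.

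**Lemma 3.**

(a) If a fixed closed subspace is invariant under $K$, then $\rho(K)$ is the larger of its values on the subspace and on the quotient.

(b) If $K(t)$ is holomorphic in $t$ and locally uniformly bounded, then $\log\rho(K(t))$ is subharmonic or identically $-\infty$.

*Proof.* For (a), write the factors in block triangular form. The off-diagonal block of their product is a sum of $j$ terms, each with exactly one off-diagonal factor. Bound each term using independence.

For (b), $a_j(K(t))$ is the norm of a holomorphic family of operators into $L^2$, so its logarithm is subharmonic. The functions $2^{1-l}\log a_{2^l}(K(t))$ decrease to $\log\rho(K(t))$. ∎

The next criterion is standard; compare [7].

**Proposition 4.** Let $\tilde M(k)$ be i.i.d. bounded random matrices with zero mean. The system $Y(k+1)=(\bar M+\tilde M(k))Y(k)$ is mean square stable if and only if $\bar M$ is Schur and
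$$\rho\big(\tilde M(I-\zeta\bar M)^{-1}\big)<1,$$
where $\zeta$ is uniform on $\mathbb T$ and independent of $\tilde M$.

*Proof.* Put $\mathcal L(X)=\bar M^*X\bar M$ and $\mathcal N(X)=\mathbf E[\tilde M^*X\tilde M]$. Stability means that $\sum_k(\mathcal L+\mathcal N)^k$ converges. By positivity, this requires $\bar M$ to be Schur. The series then regroups as
$$\sum_j\big((I-\mathcal L)^{-1}\mathcal N\big)^j(I-\mathcal L)^{-1}.$$
Parseval's identity identifies $(I-\mathcal L)^{-1}\mathcal N$ with the map $\mathcal T$ of the stated random matrix. ∎

Three published results will also be used.

**Proposition 5** (Poletsky [11]; see also [12]). Let $f$ be bounded and continuous on a domain $\Omega\subset\mathbb C^d$. For $a\in\Omega$, let $\hat f(a)$ be the infimum of $\int f(g(\zeta))\,d\zeta$ over holomorphic maps $g$ from a neighborhood of the closed disc into $\Omega$ with $g(0)=a$. Then $\hat f$ is plurisubharmonic.

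**Proposition 6** (Schur interpolation, [13, Ch. I]). Let a scalar holomorphic function be bounded by one on the disc. At any $M$ points of the open disc, counted with multiplicity, it agrees with a Blaschke product of degree at most $M$.

A *probabilistic automaton* has a finite state set, an initial state, a set of accepting states, and one rational stochastic matrix for each letter. Its *value* $v$ is the supremum, over finite words, of the probability of ending in an accepting state.

**Proposition 7** (Condon and Lipton [14]; see [15]). Fix a rational $\epsilon\in(0,1/2)$. No algorithm distinguishes automata with $v\le\epsilon$ from automata with $v>1-\epsilon$.

## III. Stability radius under unmodeled dynamics

### A. An operator that is independent of the perturbation order

Let the chain be time-homogeneous with transition matrix $P$. Until Theorem 17, assume one of the following:

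- $P$ is irreducible, with period $h$ and $h$ cyclic classes.
- $P^k$ converges to a rank-one matrix. In this case put $h=1$ and regard all modes as one class.

With $\omega=e^{2\pi\mathrm i/h}$, write
$$P^{\mathsf T}=\sum_{l=0}^{h-1}\omega^lE_l+P_0,\qquad E=\sum_lE_l,$$
where the $E_l$ are spectral projections and $P_0$ is Schur. The space $\mathcal V=\ker E$ consists of the vectors whose entries sum to zero over each class.

We represent the chain by random maps. Let $R$ be a random $N\times N$ matrix with independent columns, whose $i$th column is $e_j$ with probability $p_{ij}$. Then $R\mathcal V\subset\mathcal V$, and $\tilde R=R-P^{\mathsf T}$ has range in $\mathcal V$.

Under independent copies of $R$, two paths starting in the same class merge at a time with an exponential tail. Hence $y(k+1)=R(k)y(k)$ is mean square stable on $\mathcal V$. Fix a rational $\beta\in(0,1)$ such that this remains true for $R/\beta$. In particular, $\operatorname{spr}P_0<\beta$.

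All perturbations can be realized on one space. Let $\ell^2_\beta$ consist of the sequences $u=(u_0,u_1,\dots)$ in $\mathbb C^m$ with $\sum_s\beta^{2s}\|u_s\|^2<\infty$. The shift $(Su)_s=u_{s+1}$ has norm $1/\beta$. Let $d$ be the column $(\Delta_1,\Delta_2,\dots)$. On $\mathcal H=\mathbb C^n\oplus\ell^2_\beta$ define
$$
M(i)(x,u)=\big(A(i)x+B(i)(u_0+\Delta_0C(i)x),\ Su+dC(i)x\big).
$$
For stable rational $\Delta$, the columns of $d,Sd,S^2d,\dots$ span a finite-dimensional space $\mathcal U_\Delta$ on which $S$ is Schur. The restriction of $M(i)$ to $\mathcal H_\Delta=\mathbb C^n\oplus\mathcal U_\Delta$ realizes the loop.

Put $\mathsf M=\operatorname{diag}M(i)$ and consider
$$Y(k+1)=(R(k)\otimes I)\,\mathsf M\,Y(k)\qquad\text{on }\mathbb C^N\otimes\mathcal H_\Delta. \tag{2}$$
A solution starting at $e_i\otimes(x,u)$ is $e_{\theta(k)}$ tensored with the loop state. By superposition, the loop is stable exactly when (2) is mean square stable.

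Write
$$
\mathsf A=(P^{\mathsf T}\otimes I)\operatorname{diag}A(i),\quad
\mathsf B=(P^{\mathsf T}\otimes I)\operatorname{diag}B(i),\quad
\mathsf C=\operatorname{diag}C(i).
$$
The matrix $\mathsf A$ is Schur because the plant is stable. In the next definition, a free variable $\delta_l$ takes the place of the boundary value $\Delta(\omega^l\zeta)$.

**Definition 8.** For $\zeta\in\mathbb T$, $\delta\in\mathcal S^h$ and a bounded coefficient sequence $\Delta$, let
$$
\mathsf D=\sum_lE_l\otimes\delta_l+(I-E)\otimes\Delta_0+\sum_{j\ge1}\zeta^jP_0^j\otimes\Delta_j,
$$
$$
\Gamma(\zeta,\delta,\Delta)=\zeta(I-\zeta\mathsf A)^{-1}\mathsf B\mathsf D\mathsf C,\qquad
\mu_0=\max_{\mathbb T\times\mathbb B^h\times\overline{\mathcal D}}\operatorname{spr}\Gamma .
$$
Let $V_l$ be the column with entries
$$(V_l)_s=(\omega^l\zeta)^{-s}\Big(\delta_l-\sum_{j\le s}\Delta_j(\omega^l\zeta)^j\Big).$$
When $I-\Gamma$ is invertible and $y=(y_x,y_u)\in\mathcal V\otimes\mathcal H$, put
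$$
\begin{aligned}
U^\circ&=(I-\zeta P_0\otimes S)^{-1}y_u,\\
X&=(I-\Gamma)^{-1}(I-\zeta\mathsf A)^{-1}(y_x+\zeta\mathsf BU^\circ_0),\\
U&=U^\circ+\Big[(I-\zeta P_0\otimes S)^{-1}(\zeta P_0\otimes d)+\sum_lE_l\otimes V_l\Big]\mathsf CX .
\end{aligned}\tag{3}
$$
Define operators on $\mathcal V\otimes\mathcal H$ by
$$
K(\zeta,\delta,\Delta)y=(\tilde R\otimes I)\mathsf M(X,U),\qquad
K^\circ(\zeta)y=\big(0,(\tilde R\otimes S)U^\circ\big).
$$

The matrix $\Gamma$ is linear in $(\delta,\Delta)$. Thus $K(\zeta,t\delta,t\Delta)$ is defined on $\mathbb T\times\mathbb B^h\times\overline{\mathcal D}$ whenever $|t|\mu_0<1$.

The coefficient $\Delta_j$ enters every formula with a weight that decays geometrically in $j$. Consequently $K$ is norm continuous in all its arguments and holomorphic in $t$. The difference $K-K^\circ$ has finite rank.

**Lemma 9.** Let $\zeta$ be uniform, and let $\alpha_j$ be the value of $a_j$ for the finite random matrix $\beta^{-1}\tilde R(I-\zeta P_0/\beta)^{-1}$ on $\mathcal V$. Then $a_j(K^\circ)\le\alpha_j$ and $\rho_0:=\lim_j\alpha_j^{2/j}<1$.

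*Proof.* Expand $K^\circ=\sum_{s\ge0}\zeta^s\tilde RP_0^s\otimes S^{s+1}$ on the $u$ component. Apply Parseval's identity to each of the $j$ independent frequencies, and use $S^{*k}S^k\le\beta^{-2k}I$. This gives the first claim. The second is Proposition 4 applied to $R/\beta$. ∎

**Lemma 10.** Suppose $r\mu_0<1$ and $\Delta\in r\mathcal D$. Let $\zeta$ be uniform and $\delta_l=\Delta(\omega^l\zeta)$. The loop is stable if and only if $\rho(K(\zeta,\delta,\Delta))<1$.

*Proof.* The mean matrix of (2) is $\bar M=(P^{\mathsf T}\otimes I)\mathsf M$. For the stated $\delta$,
$$V_l=\sum_{s\ge0}(\omega^l\zeta)^{s+1}S^sd,$$
and its columns lie in $\mathcal U_\Delta$. Solve the $u$ component of $Y=y+\zeta\bar MY$ separately on $\mathcal V$ and on the range of each $E_l$. This elimination shows two things:

- $I-\zeta\bar M$ is singular exactly when $I-\Gamma$ is singular.
- For $y\in\mathcal V\otimes\mathcal H_\Delta$, formula (3) gives $(X,U)=(I-\zeta\bar M)^{-1}y$.

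Along the path $t\Delta$, $0\le t\le1$, the mean matrix therefore has no eigenvalue on $\mathbb T$. At $t=0$ it is block triangular with Schur diagonal blocks. Hence $\bar M$ is Schur.

The random part of (2) has range in $\mathcal V\otimes\mathcal H_\Delta$. By Proposition 4 and Lemma 3(a), the loop is stable exactly when the restriction of $K$ to this subspace has $\rho<1$.

This subspace is also invariant under $K^\circ$, and it contains the range of $K-K^\circ$. Thus $K$ and $K^\circ$ agree on the quotient, where $\rho\le\rho_0<1$. Lemma 3(a) completes the proof. ∎

**Lemma 11.** $r_*\le1/\mu_0$.

*Proof.* Suppose $\mu_0>0$ is attained at $(\zeta_0,\delta,\Delta)$. First replace $\Delta$ by one of its Fejér polynomials, which lies in $\mathcal D$.

The function $\phi(\zeta)=1-(1-\zeta/\zeta_0)^\epsilon$ satisfies $\phi(\zeta_0)=1$ and $|\phi|+|1-\phi|\le1+O(\epsilon)$ on the closed disc. At every other point it tends to zero as $\epsilon\to0$. Hence $(1-\phi)\Delta+\phi\delta_0$ has value $\delta_0$ at $\zeta_0$, norm at most $1+O(\epsilon)$, and nearly the same coefficients as $\Delta$.

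Repeat this at each $\omega^l\zeta_0$, approximate uniformly by a polynomial, and rescale. We obtain polynomials $\Delta'\in\mathcal D$ for which $\Gamma$, evaluated at $\zeta_0$ with their actual boundary values, has an eigenvalue $\lambda$ of modulus arbitrarily close to $\mu_0$. For the perturbation $\Delta'/\lambda$, the mean matrix has an eigenvalue on $\mathbb T$. That loop is not stable. ∎

### B. Limits of perturbations of growing order

Convergence of the coefficients alone does not control mean square stability. For example, every coefficient of $\zeta^L$ tends to zero as $L\to\infty$, although this filter preserves energy. We therefore use the following device, which is a Young measure in the terminology of the calculus of variations.

**Definition 12.** The *signature* of $\Delta\in\mathcal D$ is the law of $\big(\zeta,(\Delta(\omega^l\zeta))_l\big)$ for uniform $\zeta$. The set $\mathcal M$ is the weak closure of all signatures. For a probability measure $\nu$ on $\mathbb T\times\mathbb B^h$, let $\Delta_\nu$ have coefficients $\int\zeta^{-j}\delta_0\,d\nu$, $j\ge0$.

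The set $\mathcal M$ is compact. Approximation by Fejér polynomials shows that $\nu\mapsto\Delta_\nu$ maps $\mathcal M$ onto $\overline{\mathcal D}$.

The next lemma describes $\mathcal M$ by explicit constraints. Its proof adapts the approximation of Jensen measures by analytic discs in [11], [12].

**Lemma 13.** A probability measure $\nu$ on $\mathbb T\times\mathbb B^h$ belongs to $\mathcal M$ if and only if the following hold.

1. Its first marginal is uniform, and it is invariant under $(\zeta,(\delta_l)_l)\mapsto(\omega\zeta,(\delta_{l+1})_l)$, with indices modulo $h$.
2. $\int\zeta^j\delta\,d\nu=0$ for every $j\ge1$.
3. For every rational $\lambda$ in the open disc, and every real polynomial $u$ on $\mathcal S^h$ with rational coefficients whose complex Hessian is positive semidefinite on $\mathbb B^h$,
$$u\Big(\int\mathsf P_\lambda(\zeta)\,\delta\,d\nu\Big)\le\int\mathsf P_\lambda(\zeta)\,u(\delta)\,d\nu .$$

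*Proof.* Signatures satisfy 1 and 2. They satisfy 3 because $u$ composed with a holomorphic map is subharmonic. All three conditions survive weak limits.

Conversely, assume 1–3. By continuity, 3 holds for all $|\lambda|<1$. Let $\sigma_\lambda$ be the $\delta$ marginal of the probability measure $\mathsf P_\lambda\,d\nu$. By 1 and 2, its barycenter is
$$m(\lambda)=(\Delta_\nu(\omega^l\lambda))_l .$$
The measures $d\zeta\,\sigma_{s\zeta}(d\delta)$ tend to $\nu$ as $s\uparrow1$. It suffices to approximate one of them, with $s<1$ fixed.

Let $\Omega$ be the interior of $(1+\epsilon)\mathbb B^h$. Condition 3 extends to every bounded plurisubharmonic function on $\Omega$. To see this, mollify, add a small multiple of the squared Euclidean norm, and approximate in $C^2$ near $\mathbb B^h$ by rational polynomials. For continuous $f$ on $\overline\Omega$, Proposition 5 now gives
$$\int f\,d\sigma_\lambda\ge\int\hat f\,d\sigma_\lambda\ge\hat f(m(\lambda)).$$
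By the Hahn–Banach theorem, $\sigma_\lambda$ lies in the closed convex hull of the laws of $g(\eta)$. Here $\eta$ is uniform on $\mathbb T$, and $g$ ranges over analytic discs in $\Omega$ centered at $m(\lambda)$. We may take the discs to be polynomial.

Let $I$ be an arc of length $2\pi/h$. Divide it into short arcs and freeze $\sigma_{s\zeta}$ on each. Approximate each frozen measure by a finite convex combination of disc laws, and subdivide its arc in proportion to the weights. This gives arcs $I_k$ and polynomial discs $g_k$ with $\|g_k(0)-m(s\zeta)\|<\epsilon$ on $I_k$.

Choose continuous functions $0\le\chi_k\le1$, supported inside $I_k$ and equal to one on most of it. For $\zeta\in I$ define
$$
F(\omega^l\zeta,\eta)=\Delta_\nu(s\omega^l\zeta)+\sum_k\big[g_k(\chi_k(\zeta)\eta)-g_k(0)\big]_l .
$$
Then $F$ is continuous on $\mathbb T^2$, takes values in $\mathcal S$, and has norm at most $1+2\epsilon$. For independent uniform $\zeta$ and $\eta$, the law of $(\zeta,(F(\omega^l\zeta,\eta))_l)$ approximates the target measure on $I$. By the symmetry in 1, it does so on all of $\mathbb T$.

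The difference $F(\zeta,\eta)-\Delta_\nu(s\zeta)$ is a polynomial in $\eta$ with no constant term. Approximate its coefficients uniformly by trigonometric polynomials, and approximate $\Delta_\nu(s\zeta)$ by a Taylor polynomial. For every large multiple $L$ of $h$, substituting $\eta=\zeta^L$ gives a polynomial in $\zeta$.

The pair $(\zeta,\zeta^L)$ becomes uniform on $\mathbb T^2$ as $L\to\infty$. After division by $1+3\epsilon$, these polynomials belong to $\mathcal D$ and have the required signatures. ∎

For $\nu\in\mathcal M$ and $|t|\mu_0<1$, draw $(\zeta,\delta)$ from $\nu$, independently of $R$. Let $\mathcal T(t,\nu)$ and $\rho(t,\nu)$ be the positive map and the spectral radius associated with $K(\zeta,t\delta,t\Delta_\nu)$.

In infinite dimensions the spectral radius need not be continuous. The next lemma supplies continuity where it is needed.

**Lemma 14.** The map $\mathcal T$ is norm continuous, and $\rho$ is upper semicontinuous. For each $r_1<1/\mu_0$ there are $c,\alpha>0$ such that
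$$|\rho(t,\nu)-\rho(t',\nu')|\le c\,\|\mathcal T(t,\nu)-\mathcal T(t',\nu')\|^\alpha \tag{4}$$
whenever $|t|,|t'|\le r_1$ and $\rho(t,\nu)\ge1$.

*Proof.* The map $X\mapsto K^*XK$ depends norm continuously on parameters in a compact set. Its integral is therefore norm continuous under weak convergence of $\nu$. Upper semicontinuity follows from $\rho=\inf_j\|\mathcal T^j\|^{1/j}$.

Put $W=K_j\cdots K_1$ and $W^\circ=K_j^\circ\cdots K_1^\circ$, using the same random parameters in both. The operator $W-W^\circ$ has finite rank and is continuous in those parameters. Hence
$$X\mapsto\mathbf E[(W-W^\circ)^*X(W-W^\circ)]$$
is a norm limit of finite-rank maps, and so is compact.

By the Cauchy–Schwarz inequality and Lemma 9, this map differs from $\mathcal T^j$ by at most $2a_j(K)\alpha_j+\alpha_j^2$. The essential spectral radius of $\mathcal T$ is thus at most
$$\max\{\sqrt{\rho\rho_0},\,\rho_0\},$$
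which is less than $\rho$ when $\rho\ge1$.

At such a point, choose a circle in the resolvent set with radius between these two numbers. Outside the circle, the spectrum consists of finitely many eigenvalues of finite algebraic multiplicity. For nearby operators, Riesz projections identify that part of the spectrum with the spectrum of a matrix of fixed size that depends Lipschitz continuously on the operator [16, Ch. IV].

Matrix eigenvalues are Hölder continuous, so (4) holds locally. The set where $|t|\le r_1$ and $\rho\ge1$ is compact. A finite cover gives uniform constants. ∎

### C. An exact test

**Theorem 15.** Let the plant be stable, and let $P$ be irreducible or have powers converging to a rank-one matrix. For $r>0$, we have $r<r_*$ if and only if
$$r\mu_0<1\qquad\text{and}\qquad\rho(r,\nu)<1\ \text{ for every }\nu\in\mathcal M. \tag{5}$$

*Proof.* Suppose (5) holds. By compactness and upper semicontinuity, it also holds at some $r'>r$. Lemma 10 shows that every loop with $\Delta\in r'\mathcal D$ is stable. Hence $r<r_*$.

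Conversely, let $r<r'<r_*$. Lemma 11 gives $r'\mu_0<1$. By Lemma 10, $\rho(t,\nu)<1$ for every signature $\nu$ and every complex $|t|\le r'$. Signatures are dense in $\mathcal M$, so (4) gives $\rho(t,\nu)\le1$ throughout $\mathcal M$.

For fixed $\nu$, the function $\log\rho(t,\nu)$ is subharmonic or identically $-\infty$. It is negative at $t=0$, because the plant is stable. By the maximum principle, it is negative for all $|t|<r'$. ∎

**Remark 16.** When $N=1$, the space $\mathcal V$ is zero and (5) reduces to the structured singular value test [2]. The second condition accounts for the variance created by the jumps. Since (5) holds for small $r$, the radius is always positive.

**Theorem 17.** Let the plant be stable, with rational plant matrices, rational transition matrices and a rational basis of $\mathcal S$. Suppose the chain is time-homogeneous, or $\Psi$ is a given finite set of periodic sequences. There is an algorithm that computes $1/r_*$ to any prescribed absolute accuracy.

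*Proof.* We first reduce to the chains treated above. A periodic sequence gives a time-homogeneous chain after its phase is appended to the mode. For finitely many sequences, take the least radius.

For a time-homogeneous chain, the second moment operator
$$(X_i)_i\mapsto\Big(\sum_ip_{ij}M(i)X_iM(i)^*\Big)_j$$
is block triangular with respect to the communicating classes. The loop is stable exactly when every diagonal block has spectral radius less than one.

A closed class is an irreducible chain. For a transient class, redirect all exits to a new absorbing mode with zero plant matrices. This preserves the block of that class, adds a stable block, and gives a transition matrix whose powers converge to rank one. Thus $r_*$ is the least of finitely many radii to which Theorem 15 applies.

It now suffices to enumerate the rational numbers above $r_*$ and those below it.

*Upper bounds.* For each fixed order, the existence of a destabilizing perturbation of norm less than $r$ is a first-order sentence over the reals. Tarski's algorithm decides it. Increasing the order eventually confirms every $r>r_*$.

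*Lower bounds.* Let $\mathcal Q$ be the space of all probability measures on $\mathbb T\times\mathbb B^h$, with the Wasserstein metric. It is compact and has computable finite nets of any mesh. The complement of $\mathcal M$ is an enumerable union of open balls, because Lemma 13 gives an effective list of closed constraints. The Hessian condition in that list is decidable by Tarski's algorithm.

Fix a rational $r$. With $W$ and $W^\circ$ as in Lemma 14, define
$$c_j(\nu)=\big\|\mathbf E[(W-W^\circ)^*(W-W^\circ)]\big\|^{1/2},$$
$$
O_j=\Big\{\nu\in\mathcal Q:\ \max_{\zeta,\delta}\operatorname{spr}\Gamma(\zeta,r\delta,r\Delta_\nu)<1,\quad \alpha_j+c_j(\nu)<1\Big\}.
$$
The maximum is over $\mathbb T\times\mathbb B^h$ and is a computable continuous function of $\nu$.

Where this maximum is below one, $c_j$ is also computable. Indeed, (3) expresses $K-K^\circ$ through finitely many rows and columns with explicit geometric tails, and $K^\circ$ is a geometrically convergent series in $S$. Truncation therefore approximates $W-W^\circ$ by a finite matrix with a known error. Hence each $O_j$ is an enumerable union of open balls.

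On $\mathcal M$, the triangle inequality and Lemma 9 give
$$a_j(K)\le\alpha_j+c_j\le a_j(K)+2\alpha_j .$$
Since $\alpha_j\to0$, we have $\rho(r,\nu)<1$ exactly when $\alpha_j+c_j(\nu)<1$ for some $j$. Also, $\Delta_\nu$ ranges over all of $\overline{\mathcal D}$. By Theorem 15, $r<r_*$ exactly when the sets $O_j$ and the complement of $\mathcal M$ cover $\mathcal Q$.

If they do, finitely many of the enumerated balls already cover $\mathcal Q$, and a sufficiently fine net confirms this. Thus every $r<r_*$ is eventually confirmed.

Running both searches in parallel brackets $1/r_*$ as tightly as required, including when $r_*=\infty$. ∎

### D. Scalar perturbations

Let $m=p=1$ and $\mathcal S=\mathbb C$. Let $r_M$ be the infimum of $|t|$ over all destabilizing perturbations $tb$, where $b$ is a Blaschke product of degree at most $M$. Finding $r_M$ is a finite-dimensional problem, and $r_M\ge r_*$.

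**Theorem 18.** Suppose the plant is stable, $P^k$ converges to a rank-one matrix, and $r_*<\infty$.

(a) There are $c,\kappa>0$ such that $r_M-r_*\le ce^{-\kappa M}$ for all sufficiently large $M$.

(b) If the modes are i.i.d., then $r_*=r_{2n+1}$. For rational data, $r_*$ is then an algebraic number that can be found exactly.

*Proof.* Here $h=1$. The constants $c,\kappa>0$ may change from line to line. By Lemma 11, there are two cases.

*Case 1: $r_*=1/\mu_0$.* Let $\mu_0$ be attained at $(\zeta_0,\delta,\Delta)$. By Lemma 3(b) and the maximum principle, we may take $|\delta|=1$. Proposition 6 gives a Blaschke product of degree at most $M$ with the same first $M$ coefficients as $\Delta$. Multiply it by
$$\frac{|\lambda|}{\lambda}\,\frac{\lambda-\zeta}{1-\bar\lambda\zeta}.$$
This factor tends to one locally uniformly as $|\lambda|\to1$. For fixed $|\lambda|$, its value at $\zeta_0$ runs through $\mathbb T$ as $\arg\lambda$ varies. We can therefore set the value at $\zeta_0$ to $\delta$ while changing the coefficients arbitrarily little.

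The resulting matrix $\Gamma$ is within $ce^{-\kappa M}$ of the maximizing one. Hölder continuity of eigenvalues and the last step of Lemma 11 give $r_{M+1}\le r_*+ce^{-\kappa M}$.

For i.i.d. modes, $P_0=0$ and only the coefficient $\Delta_0$ enters $\Gamma$. Then $r_2=r_*$. Both claims hold in this case.

*Case 2: $r_*<1/\mu_0$.* Fix $\bar r\in(r_*,1/\mu_0)$ and put $\phi(r)=\max_{\nu\in\mathcal M}\rho(r,\nu)$. Theorem 15 gives $\phi(r_*/2)<1\le\phi(r_*)$.

The set $\mathcal M$ is invariant under rotations of $\delta$. By Lemma 3(b) and the three circles theorem, $\log\phi$ is convex in $\log r$. Hence
$$\phi(r)\ge1+2c(r-r_*),\qquad r_*<r\le\bar r. \tag{6}$$

Let $\Delta$ be a polynomial of degree at most $L$ and norm less than one. Put $\Delta^\#(\zeta)=\zeta^L\overline{\Delta(1/\bar\zeta)}$ and use the classical Möbius family
$$\Delta^\eta=\frac{\Delta+\eta\zeta^L}{1+\eta\Delta^\#},\qquad|\eta|\le1 .$$
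This family is holomorphic in $\eta$, lies in $\mathcal D$, and equals $\Delta$ at $\eta=0$. It consists of Blaschke products when $|\eta|=1$. By Lemma 3(b), one of those Blaschke products gives a value of $\rho$ at least as large as $\Delta$ does.

Signatures of such polynomials are dense in $\mathcal M$. By (4) and (6), for each $r\in(r_*,\bar r]$ there is therefore a Blaschke product $b$ whose signature satisfies
$$\rho(r,\nu_b)\ge1+c(r-r_*). \tag{7}$$

To prove (a), let $b'$ be a Blaschke product of degree at most $M$ with the same first $M$ coefficients as $b$. Replacing $b$ by $b'$ in the third argument of $K$ changes $K$ by at most $ce^{-\kappa M}$.

By (3) and compactness, $K(\zeta,r\eta,r\Delta)$ extends holomorphically and boundedly to a neighborhood of the torus $|\zeta|=|\eta|=1$. The neighborhood and the bound are uniform in $r\le\bar r$ and $\Delta\in\overline{\mathcal D}$. The integrand defining $\mathcal T$ thus has a Fourier series
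$$\sum_{j,l\in\mathbb Z}\zeta^j\eta^l\Lambda_{jl},\qquad\|\Lambda_{jl}\|\le ce^{-\kappa(|j|+|l|)}.$$
For $l\ge0$, the integral $\int\zeta^jb^l\,d\zeta$ is a Taylor coefficient of $b^l$, or zero. For $l<0$ it is the conjugate of such an integral, because $|b|=1$ on $\mathbb T$. These integrals agree for $b$ and $b'$ when $|j|<M$. Therefore
$$\|\mathcal T(r,\nu_b)-\mathcal T(r,\nu_{b'})\|\le ce^{-\kappa M}.$$
By (4), (7) and Lemma 10, the perturbation $rb'$ is destabilizing once $r-r_*\ge ce^{-\kappa M}$. This proves (a).

To prove (b), we replace $b$ in (7) by a Blaschke product of degree at most $2n+1$ without changing stability. Put $\Delta=rb$, and let
$$
\bar B=\mathbf EB,\qquad\bar C=\mathbf EC,\qquad
\bar A=\mathbf E[A+B\Delta_0C]-\bar B\Delta_0\bar C,
$$
$$
f(\zeta)=\det(I-\zeta\bar A),\qquad G(\zeta)=\zeta\bar C(I-\zeta\bar A)^{-1}\bar B=g(\zeta)/f(\zeta).
$$
Since $P$ has rank one, Sylvester's determinant identity gives
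$$\det(I-\zeta\mathsf A)\det(I-\Gamma(\zeta,\delta,\Delta))=f(\zeta)-\delta g(\zeta).$$
The left side is nonzero for $\zeta\in\mathbb T$ and $|\delta|\le r$. Taking $\delta=0$ and scaling $\Delta$ to zero shows that $\bar A$ is Schur. Varying $\delta$ shows that $r|G|<1$ on $\mathbb T$, and hence on the closed disc.

Apply Proposition 4 directly to the loop, whose matrices are i.i.d. Its zero-mean part produces two noise signals: $n_1$, added to the plant state, and $n_2$, added to the input of $\Delta$. They are random linear functions of $(x,u_0)$, with coefficients that depend on $\Delta$ only through $\Delta_0$. Stability is therefore determined by $\Delta_0$ and the $H_2$ inner products of the entries of the mean transfer matrix from $(n_1,n_2)$ to $(x,u_0)$.

That transfer matrix is defined by
$$
x=\zeta(\bar Ax+\bar Bw+n_1-\bar B\Delta_0n_2),\quad z=\bar Cx+n_2,\quad w=\Delta z,\quad u_0=w-\Delta_0z .
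$$
Each entry has the form
$$\frac{q_1}{f}+\frac{q_2}{f^2}\,Q,\qquad Q=\frac{\Delta}{1-G\Delta},$$
with polynomials $q_1$ and $q_2$ of degree at most $n$ and $2n$. These polynomials depend on $\Delta$ only through $\Delta_0$.

On $\mathbb T$ we have $|Q|=r|1+GQ|$, so
$$|Q|^2=\frac{r^2(1+2\operatorname{Re}GQ)}{1-r^2|G|^2}. \tag{8}$$
Let $f^\#$ and $g^\#$ be the reflections of $f$ and $g$ at degree $n$, and put $\chi=ff^\#-r^2gg^\#$. By (8), each $H_2$ inner product is a constant plus integrals of the form
$$\int\frac{\varphi\,Q}{f^\#\chi}\,d\zeta$$
and their conjugates. Here $\varphi$ is holomorphic on the closed disc. The constant and $\varphi$ depend on $\Delta$ only through $\Delta_0$ and $r$.

The polynomial $f^\#$ has $n$ zeros in the disc. So does $\chi$, because $\zeta^{-n}\chi$ is positive on $\mathbb T$. By residues, the integrals depend only on the values of $b$, with multiplicities, at the $2n+1$ zeros of $\zeta f^\#\chi$ in the disc. These data include $b(0)$.

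Proposition 6 supplies a Blaschke product of degree at most $2n+1$ with the same data. Multiplied by $r$, it is also destabilizing. Letting $r\downarrow r_*$ gives $r_{2n+1}=r_*$.

Finally, for rational data, $r_{2n+1}$ is the infimum of a semialgebraic set defined over the rationals. Quantifier elimination finds it exactly. ∎

### E. Unknown switching

Consider a probabilistic automaton with initial state $q_0$ and value $v$. Take its states, together with one new state $\star$, as modes. The transition matrices are as follows.

- Each letter acts on the original states as it does in the automaton.
- A new letter $\#$ sends accepting states to $\star$ and the other original states to $q_0$.
- In every matrix, the row of $\star$ equals the row of $q_0$.

Let $\Psi$ contain all sequences of letters, and take the scalar plant
$$x(k+1)=w(k),\qquad z(k)=\chi_kx(k),\qquad\chi_k=\mathbf 1\{\theta(k)=\star\}. \tag{9}$$
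This plant is stable.

**Lemma 19.** The stability radius of (9) is $r_*=v^{-1/2}$.

*Proof.* Suppose a word of length $L-1$ is accepted with probability $v'>r^{-2}$. Let $\psi$ repeat this word followed by $\#$, and let $\Delta=r\zeta^{L-1}$. Start in mode $\star$ with $x(0)=1$ and zero perturbation state. Then
$$\mathbf E|x(lL)|^2=r^{2l}(v')^{l-1}\to\infty .$$
Hence $r_*\le v^{-1/2}$.

Now let $\|\Delta\|_\infty<r<v^{-1/2}$. Choose $\lambda>1$ such that $\zeta\Delta(\zeta)$ is holomorphic and bounded by $r$ on $|\zeta|\le\lambda$. Fix $\psi$, a starting time and a starting mode.

After the starting time, $z$ vanishes until the first letter $\#$. The loop state therefore obeys a uniform exponential bound up to one step after that letter. Take that step as time zero and condition on the past. Since $\star$ and $q_0$ have identical rows, the remaining variables $\chi_k$ are independent, with means $v_k\le v$.

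Multiply all signals by $\lambda^k$. The loop becomes $x=f+Dz$. Here $D$ is strictly causal with $\ell^2$ gain at most $r$, and $\|f\|_2$ is at most a constant times the norm of the loop state at time zero.

Write
$$z(k)=v_kx(k)+n(k),\qquad n(k)=(\chi_k-v_k)x(k).$$
The $n(k)$ are martingale differences. With $V=\operatorname{diag}(v_k)$, we have
$$x=\bar x+\sum_jh^jn(j),\qquad\bar x=f+DV\bar x,\qquad h^j=D(e_j+Vh^j).$$
Since $rv<1$, we have $\|\bar x\|_2\le\|f\|_2/(1-rv)$.

The sequence $h^j$ vanishes through time $j$, so $\|h^j\|_2^2\le r^2(1+\|Vh^j\|_2^2)$. Put $s_k=r^{-2}-v_k^2\ge r^{-2}-v>0$. Then
$$\sum_ks_k|h^j(k)|^2\le1,\qquad v_k-v_k^2\le r^2v\,s_k .$$
Let $S_T=\sum_{k\le T}s_k\mathbf E|x(k)|^2$. Orthogonality of the $n(j)$ gives
$$S_T\le r^{-2}\|\bar x\|_2^2+\sum_{j\le T}\mathbf E|n(j)|^2\le r^{-2}\|\bar x\|_2^2+r^2v\,S_T .$$
As $r^2v<1$, this bounds $S_T$ uniformly in $T$ and $\psi$. Removing the weights $\lambda^k$ gives uniform exponential mean square decay of $x$, and hence of the perturbation state. ∎

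**Theorem 20.** Consider stable switched Markov jump linear systems with rational data, $n=m=p=1$ and arbitrary switching.

(a) For any fixed error less than $1/2$, no algorithm approximates $1/r_*$ within that error.

(b) Fix $\kappa\ge1$. No algorithm enumerates only true statements of the form $r_*\ge r$ while eventually producing every such statement with rational $r$ and $\kappa r<r_*$.

Both claims also hold when the perturbations are required to have real coefficients.

*Proof.* For (9), Lemma 19 gives $1/r_*=\sqrt v$. An approximation as in (a) would contradict Proposition 7 for small $\epsilon$.

For (b), choose $\epsilon<1/2$ with $\epsilon^{-1/2}>2\kappa$. Run the proposed enumeration in parallel with a search for a word accepted with probability greater than $1-\epsilon$. If $v\le\epsilon$, the enumeration eventually produces $r_*\ge2$, and the search never succeeds. If $v>1-\epsilon$, the search succeeds and $r_*<2$. This again contradicts Proposition 7.

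The destabilizing perturbation in Lemma 19 is real, so the real and complex radii of (9) coincide. ∎

## IV. Examples

**Example 21.** Let $x(k+1)=a\sigma(k)x(k)+w(k)$ and $z=x$, where $0<a<1$ and the $\sigma(k)$ are independent fair signs. A disturbance that observes the signs can compensate for them. Thus $\gamma=1/(1-a)$, and the small-gain margin is $1-a$.

Let $\|\Delta\|_\infty\le r<1$ and put $H=(1-\zeta\Delta)^{-1}$. By Proposition 4, the loop is stable exactly when $a^2\|H\|_2^2<1$. From $H=1+\zeta\Delta H$ we obtain $\|H\|_2^2\le1/(1-r^2)$, with equality when $\Delta/r$ is a Blaschke product. Hence
$$r_*=\sqrt{1-a^2}.$$
The ratio of the true margin to the small-gain margin is $\sqrt{(1+a)/(1-a)}$, which is unbounded as $a\uparrow1$.

**Example 22.** Let $x(k+1)=w(k)$ and $z(k)=\mathbf 1\{\theta(k)=1\}x(k)$, with
$$P=\begin{bmatrix}0&1\\q&1-q\end{bmatrix},\qquad0<q<1 .$$
Mode 1 never occurs twice in succession. Under any constant perturbation, the state therefore vanishes in two steps.

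Under $\Delta=r\zeta$ we have $x(k+2)=r\,\mathbf 1\{\theta(k)=1\}x(k)$. The second moment then grows by the factor $r^2q$ every two steps. Thus $r_0=\infty$, while $r_*\le r_1\le q^{-1/2}$. Constant perturbations do not determine the radius, even for a scalar plant.

## V. Conclusion

For a finite time-homogeneous Markov chain, robust mean square stability against complex LTI dynamics of unrestricted order has an exact test, and the reciprocal radius is computable. For scalar perturbations and ergodic chains, low-order all-pass filters determine a finite radius with exponentially small error, and exactly when the modes are i.i.d. Under arbitrary switching of the transition matrix, the radius cannot be approximated. The exact LMI conditions of [1] therefore have no counterpart for LTI uncertainty in general.

Three questions remain open here: the complexity of the computation, the radius for real perturbations of a time-homogeneous system, and the radius under switching among strictly positive transition matrices.
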